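# REDUCED GRADIENT METHODS WITHOUT RESTORATION LOOPS OR NONDEGENERACY ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The implementable reduced gradient method of Mukai and Polak restores feasibility by a Newton loop and falls back on quadratic programs. Its convergence theorem requires nondegeneracy and a Jacobian of full rank. We present two reduced gradient methods which need none of these. For continuously differentiable data, every accumulation point of a bounded run is a Kuhn-Tucker point, provided that the constraints satisfy a local error bound and that their violation has no infeasible stationary point.

The first method uses reduced gradient directions only. Apart from logarithmic terms, it changes basis at most once in two steps, on the average. The second method replaces basis exchanges by one linear system. Under the same hypotheses and with Lipschitz derivatives, it finds an $\eta$-Kuhn-Tucker point of a problem with $n$ variables and $m$ equations in $O(\eta^{-2})$ evaluations and $O(m^2(n+m)\eta^{-2})$ arithmetic operations.

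## 1. Introduction

Reduced gradient methods [1] face two difficulties: restoring feasibility is an infinite process, and a basic variable which reaches its bound may block the step. Mukai and Polak [14] resolved the first by truncating the restoration. Like the classical proofs [11], [17], they excluded the second by a nondegeneracy assumption, and we shall see in Sec. 4 that their theorem fails without it. They also require twice continuously differentiable constraints, a global qualification called LI, and accumulation points for the restoration sequences. Dembo and Klincewicz [6] construct feasible reduced directions at degenerate points of linear constraints. We know of no convergence theorem for a reduced gradient method which covers degenerate nonlinear constraints under an error bound alone.

More is known for other methods. Safeguarded augmented Lagrangian methods have bounded multipliers, and hence Kuhn-Tucker limits, under an error bound [3], [12]. Those results concern outer iterates, each of which requires the approximate solution of a nonconvex problem. Under a closely related hypothesis, Zuo, Lin, Liu and Xu [19] find an $\eta$-Kuhn-Tucker point in $O(\eta^{-2})$ evaluations. Apart from evaluations, their arithmetic bounds for our problem are of order $mn\eta^{-5/2}$ and $(nm^2+m^{3.373})\eta^{-2}$, each up to logarithmic factors. These are the best such bounds known to us.

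This paper proves the conclusion of [14], for the entire sequence of iterates of a bounded run, assuming only continuous differentiability, a local error bound, and the absence of infeasible stationary points. It also bounds the total number of basis exchanges. With Lipschitz derivatives, one of our methods removes the logarithms from the second bound of [19] and replaces $m^{3.373}$ by $m^3$, without using any constant of the problem. The setting of [19] is wider in other respects: it admits general convex sets and regularizers, and it does not assume bounded iterates. Our algorithms differ from the one in [14]. Their iterates are strictly positive, and satisfy the equations only in the limit.

The use of an algorithm model with adaptive tolerances follows [14]. Combined penalty and barrier functions go back to [8]; see [5], [19] for smoothed exact penalties. The scaled steps come from [7], and were used for linearly constrained nonconvex problems in [9]. Exchanges which enlarge a determinant appear in [13] and, with weights, in [16]. What we add is a control of the step radius which makes every accumulation point desirable, and a count of the exchanges while the Jacobian varies.

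## 2. Algorithm Model

We consider the problem
$$\min\{f(x)\mid g(x)=0,\ x\ge 0\}.\tag{1}$$

**Assumption 1:** The functions $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are continuously differentiable. □

Superscripts denote components. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Let $J(x)=\partial g(x)/\partial x$ and $N=n+m$, and let $T$ be the feasible set. A point $x\ge0$ is an *$\eta$-Kuhn-Tucker point* if there are $\psi\in\mathbb R^m$ and $\nu\ge0$ with
$$\|\nabla f(x)+J(x)^T\psi-\nu\|\le\eta,\qquad \|g(x)\|\le\eta,\qquad \langle\nu,x\rangle\le\eta .$$
The case $\eta=0$ defines the set $\Delta$ of Kuhn-Tucker points.

**Definition:** A point $z\ge0$ is *regular* if there is a $\sigma>0$ such that, for every $x\ge0$ near $z$, some $y\ge0$ satisfies
$$\|y-x\|\le\|g(x)\|,\qquad \langle g(x),J(x)(y-x)\rangle\le-\sigma\|g(x)\|^2 .\tag{2}$$

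**Proposition 1:** Let $z\ge0$.

(i) If $z\notin T$ and $z$ is not a stationary point of $\|g\|^2$ on $\mathbb R^n_+$, then $z$ is regular.

(ii) If $z\in T$ and, for some $\kappa$, the error bound $\operatorname{dist}(x,T)\le\kappa\|g(x)\|$ holds for all $x\ge0$ near $z$, then $z$ is regular.

(iii) Every $z\ge0$ is regular if $g$ is affine and $T\ne\emptyset$. The same is true under the LI condition of [14], which requires, for all $x$, that $J(x)^T\psi+\nu=0$ and $\nu\ge0$ imply $\psi=0$ and $\nu=0$.

**Proof:** (i) There is a $y_0\ge0$ with $\langle g(z),J(z)(y_0-z)\rangle<0$. Fix $\theta\in(0,1]$ with $\theta\|y_0-z\|<\|g(z)\|$. By continuity, $y=x+\theta(y_0-x)$ satisfies (2) near $z$ for some $\sigma>0$.

(ii) We may take $\kappa\ge1$. If $\hat x\in T$ is nearest to $x$, then $J(x)(\hat x-x)=-g(x)+o(\|g(x)\|)$ as $x\to z$. Hence $y=x+(\hat x-x)/\kappa$ satisfies (2) with $\sigma=1/(2\kappa)$.

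(iii) In the affine case, $\|g\|^2$ is convex, so its stationary points are feasible, and the error bound is Hoffman's theorem [10]. Under LI, a stationary point satisfies $J^Tg\ge0$, and the choice $\psi=-g$, $\nu=J^Tg$ gives $g=0$. LI also implies the Mangasarian-Fromovitz qualification at every feasible point, and this qualification implies the error bound [15]. □

Regularity does not require full or constant rank. For $g(x)=(x^1-1,\ (x^1-1)x^2)$, the point $y=(1,x^2)$ satisfies (2) with $\sigma=1$, although $J$ has rank one on $T$ and rank two at all infeasible $x\ge 0$.

The model carries four positive numbers: a tolerance $\varepsilon$, a penalty $\rho\ge1$, a range $\delta$, and a radius $R\le\delta$. For $s>0$, $u\in\mathbb R^m$ and $x>0$, let
$$b(s)=\varepsilon\int_s^\infty\max\Big\{0,\frac1\tau-\frac1\delta\Big\}\,d\tau,\qquad h(u)=\rho\sqrt{\varepsilon^2+\|u\|^2},$$
$$\Phi(x)=f(x)+\sum_{j=1}^n b(x^j)+h(g(x)).\tag{3}$$
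Thus $b$ acts only on the variables which are within $\delta$ of their bounds. We regard $u=g(x)$ as a vector of $m$ artificial variables, and define
$$A=[\,J(x)\ \ -I_m\,],\qquad q=\big(\nabla f(x)+(b'(x^j))_{j\le n},\ \nabla h(g(x))\big)\in\mathbb R^N.\tag{4}$$
Let $W$ be the diagonal matrix of the weights
$$w^j=\min\{x^j,R\}\quad(j\le n),\qquad w^j=\varepsilon/\sqrt\rho\quad(n<j\le N).\tag{5}$$

Given $t\in(0,\tfrac14]$, a *direction map* is any finite procedure which returns either a direction $d\in\mathbb R^N$ with
$$Ad=0,\qquad\|W^{-1}d\|\le1,\qquad\langle q,d\rangle\le-2t\varepsilon,\tag{6}$$
or a multiplier $\psi\in\mathbb R^m$ with
$$\|W(q+A^T\psi)\|\le\varepsilon/2.\tag{7}$$
We construct two such maps in Sec. 4.

**Algorithm Model**

*Parameters:* $t\in(0,\tfrac14]$, $\chi\in\{0,1\}$.

*Data:* $x_0>0$, $\varepsilon_0>0$, $\rho_0\ge1$, $\delta_0\in(0,\min_jx_0^j]$.

*Step 0:* Set $x=x_0$, $\varepsilon=\varepsilon_0$, $\rho=\rho_0$, $R=\delta=\delta_0$.

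*Step 1:* Call the direction map. If it returns a multiplier, go to step 3.

*Step 2:* Let $v$ consist of the first $n$ components of $d$, and set $y=x+tv$. Test whether
$$\Phi(y)-\Phi(x)\le-\tfrac12t^2\varepsilon\qquad\text{and}\qquad\chi\rho R\,\|J(y)-J(x)\|_F\le\tfrac12t\varepsilon.\tag{8}$$
If so, set $x=y$ and $R=(1-t)R$ (a *move*). Otherwise, halve $\delta$ and $R$ (a *failure*). Go to step 1.

*Step 3:* Perform the first applicable action below, and go to step 1.

- (a) If $\rho\varepsilon\le R$ and $\|g(x)\|>n\varepsilon$, double $\rho$ (a *penalty increase*).
- (b) If $R<\delta$, set $R=\min\{2R,\delta\}$ (an *expansion*).
- (c) Divide $\varepsilon$ by 4, and halve $\delta$ and $R$ (a *reduction*). □

Each passage through step 1 begins an iteration, and the subscript $k$ denotes values at the start of iteration $k=0,1,\dots$. Iterations which execute step 3 are called *multiplier iterations*.

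Let $S_k$ be the number of moves before iteration $k$. The number of failures, penalty increases and reductions before iteration $k$ is
$$P_k=\log_2(\delta_0/\delta_k)+\log_2(\rho_k/\rho_0).$$
The nonnegative integer $\lceil\log_2(\delta/R)\rceil$ is initially zero. It rises by at most one at a move, falls by one at an expansion, and is otherwise unchanged. Hence there are no more expansions than moves, and
$$k\le2S_k+P_k.\tag{9}$$

**Lemma 1:** In step 2, $y\ge(1-t)x>0$ and $\|y-x\|\le tR$. Let
$$\omega=\max_{x'\in[x,y]}\big\{\|\nabla f(x')-\nabla f(x)\|+\rho\|J(x')-J(x)\|\big\},$$
where the matrix norm is replaced by $\|\cdot\|_F$ if $\chi=1$. If $2\omega R\le t\varepsilon$, then (8) holds.

**Proof:** The first two claims follow from (5) and $\|W^{-1}d\|\le1$. The second test in (8) is immediate.

Since $Ad=0$, we have $d=(v,J(x)v)$. As $h$ is $\rho$-Lipschitz,
$$\Phi(y)\le f(x)+t\langle\nabla f(x),v\rangle+\sum_jb(x^j+tv^j)+h\big(g(x)+tJ(x)v\big)+\omega tR.$$
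Between $x^j$ and $y^j$, the derivative $b'$ has Lipschitz constant $\varepsilon/((1-t)x^j)^2\le2\varepsilon/(w^j)^2$. The gradient $\nabla h$ has Lipschitz constant $\rho/\varepsilon$, which equals $\varepsilon/(w^j)^2$ for $j>n$. Therefore, by (6),
$$\Phi(y)-\Phi(x)\le t\langle q,d\rangle+\varepsilon t^2\|W^{-1}d\|^2+\omega tR\le-t^2\varepsilon+\omega tR\le-\tfrac12t^2\varepsilon.\qquad\square$$

**Lemma 2:** If $\psi$ satisfies (7), then there is a $\nu\ge0$ such that
$$\|\nabla f(x)+J(x)^T\psi-\nu\|\le\frac\varepsilon R,\qquad\langle\nu,x\rangle\le\frac32n\varepsilon,\qquad\|\psi-\nabla h(g(x))\|\le\frac{\sqrt\rho}2.\tag{10}$$
In particular, $\|\psi\|\le3\rho/2$.

**Proof:** Let $r=q+A^T\psi$ and $s=\nabla f(x)+J(x)^T\psi$, so that $s^j=r^j-b'(x^j)$ for $j\le n$.

If $x^j<R/2$, set $\nu^j=s^j$. In this case $\varepsilon/(2x^j)\le-b'(x^j)\le\varepsilon/x^j$, while $|r^j|\le\varepsilon/(2x^j)$. Hence $0\le\nu^jx^j\le3\varepsilon/2$.

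If $x^j\ge R/2$, set $\nu^j=-b'(x^j)$. Then $0\le\nu^jx^j\le\varepsilon$ and $|s^j-\nu^j|=|r^j|\le2w^j|r^j|/R$.

The first two inequalities in (10) follow. The third holds because the last $m$ components of $r$ form the vector $\nabla h(g(x))-\psi$ and have weight $\varepsilon/\sqrt\rho$. □

**Lemma 3:** Suppose that the penalty is increased at a point $x$ for which (2) has a solution $y\ge0$. Then, before the increase,
$$\rho\le\frac{2\|\nabla f(x)\|+5}\sigma+\frac{\|J(x)\|^2}{\sigma^2}.\tag{11}$$

**Proof:** We omit the argument $x$. Step 3(a) gives $\varepsilon/R\le1$ and $n\varepsilon<\|g\|$. Since $\langle\nu,y\rangle\ge0$, (10) yields
$$\langle\nabla f+J^T\psi,\,y-x\rangle\ge-\|g\|-\tfrac32n\varepsilon\ge-\tfrac52\|g\|.$$
Because $\|g\|>\varepsilon$, we have $\nabla h(g)=\theta g/\|g\|$ with $\theta\ge\rho/\sqrt2$. By (2) and (10), the left side above is at most
$$\big(\|\nabla f\|-\rho\sigma/\sqrt2+\tfrac12\sqrt\rho\,\|J\|\big)\|g\|.$$
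Divide by $\|g\|$ and use $\frac12\sqrt\rho\,\|J\|\le\rho\sigma/5+5\|J\|^2/(16\sigma)$. Since $1/\sqrt2-1/5>1/2$, we obtain (11). □

**Lemma 4:** Suppose that $\rho_k\le\bar\rho$, $\|g(x_k)\|\le\Gamma$ and $f(x_k)\ge\underline f$ for all $k$. Then
$$\frac{t^2}2\sum_{k\text{ a move}}\varepsilon_k\le H:=f(x_0)-\underline f+\bar\rho(\varepsilon_0+\Gamma).\tag{12}$$

**Proof:** Initially $\Phi\le f(x_0)+\rho_0(\varepsilon_0+\Gamma)$, since $b(x_0^j)=0$. At every iterate $\Phi\ge\underline f$. Decreasing $\varepsilon$ or $\delta$ does not raise $\Phi$. All the penalty increases together raise it by at most $(\bar\rho-\rho_0)(\varepsilon_0+\Gamma)$. Each move lowers it by at least $t^2\varepsilon_k/2$. □

**Theorem 1:** Let Assumption 1 hold, and suppose that the sequence $\{x_k\}$ constructed by the Algorithm Model is bounded.

(i) If the penalty is increased finitely often, then every accumulation point of $\{x_k\}$ is in $\Delta$.

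(ii) If the penalty is increased infinitely often, then no accumulation point of the subsequence at which this happens is regular. Along that subsequence, the left sides of the first two inequalities in (10) tend to zero.

In particular, if all accumulation points of $\{x_k\}$ are regular, then they are all in $\Delta$.

**Proof:** (ii) By Lemma 3, penalty increases near a regular point occur only at bounded values of $\rho$. At each increase, $\varepsilon/R\le1/\rho$ and $\varepsilon\le\delta_0/\rho$, which gives the second claim.

(i) Let $\bar\rho$ be the final penalty. All iterates and trial points lie in a compact ball. Let $\bar\omega(s)$ be the supremum of
$$\|\nabla f(x')-\nabla f(x)\|+\bar\rho\|J(x')-J(x)\|_F$$
over pairs in this ball with $\|x'-x\|\le s$. Then $\bar\omega(s)\to0$ as $s\to0$. By Lemma 1, every failure satisfies
$$t\varepsilon_k<2\delta_k\bar\omega(\delta_k).\tag{13}$$

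Suppose that there were finitely many reductions. Then $\varepsilon_k$ would eventually be constant. There would be finitely many moves, by (12), and finitely many failures, by (13), since each failure halves $\delta$. This contradicts (9). Hence there are infinitely many reductions, and $\varepsilon_k\to0$, $\delta_k\to0$.

The ratio $\varepsilon/\delta$ is halved at each reduction and increases only at failures. Just after a failure at iteration $k$, it is less than $4\bar\omega(\delta_k)/t$. Consequently,
$$\varepsilon_k/\delta_k\to0.\tag{14}$$

Now suppose that $z\notin\Delta$ is an accumulation point. We claim that there are $a,c>0$ such that, for all large $k$,
$$k\text{ is a multiplier iteration and }\|x_k-z\|\le3a\quad\Longrightarrow\quad R_k\le c\varepsilon_k.\tag{15}$$
Otherwise, there is a subsequence of multiplier iterations with $x_k\to z$ and $\varepsilon_k/R_k\to0$. For large $k$ in it, $\rho_k\varepsilon_k\le R_k$, and yet the penalty is not increased. Hence $\|g(x_k)\|\le n\varepsilon_k\to0$. By Lemma 2, the multipliers $\psi_k$, and therefore also $\nu_k$, are bounded. Passing to the limit in (10) gives $z\in\Delta$, a contradiction. This proves (15).

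Next, let $k$ be any large index with $\|x_k-z\|\le2a$, and let $l$ be the last multiplier iteration before $k$. Note that $l\to\infty$ as $k\to\infty$. Only moves and failures occur between $l$ and $k$. Each move lowers $R$ by at least the distance travelled, so that
$$\|x_k-x_l\|\le R_{l+1}\le\delta_l\le a.$$
Thus (15) applies at $l$, and
$$R_k\le R_{l+1}\le2R_l\le2c\varepsilon_l\le8c\varepsilon_k.$$
A move at iteration $k$ therefore has length at most $8ct\varepsilon_k$. By (12), the moves which start within distance $2a$ of $z$ have finite total length.

On the other hand, $R_k=\delta_k$ at every reduction. By (14) and (15), all late reductions occur at distance greater than $3a$ from $z$. So the sequence passes infinitely often from within distance $a$ of $z$ to beyond distance $2a$. Each passage contributes at least $a$ to the total length above. This contradiction completes the proof. □

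In case (ii), a feasible accumulation point of the subsequence still satisfies the approximate Kuhn-Tucker condition of [2].

## 3. A Bound on the Number of Iterations

None of the constants introduced in this section is used by the algorithm.

**Assumption 2:**

(i) All iterates and trial points lie in a compact convex set $C\subset\mathbb R^n_+$.

(ii) On $C$, the maps $\nabla f$ and $J$ are Hölder continuous with exponent $\alpha\in(0,1]$ and constants $L_f$ and $L_g$. Here $L_g$ refers to the spectral norm if $\chi=0$, and to the Frobenius norm if $\chi=1$.

(iii) There is a $\sigma>0$ for which (2) has a solution $y\ge0$ at every iterate. □

If $\{x_k\}$ is bounded and every $z\ge0$ is regular, then (i) and (iii) hold by compactness.

Let $G$, $\Gamma$ and $\Lambda$ bound $\|\nabla f\|$, $\|g\|$ and $\|J\|$ on $C$. Set
$$\bar\rho=\max\Big\{\rho_0,\ \frac{4G+10}\sigma+\frac{2\Lambda^2}{\sigma^2}\Big\},\qquad M=\max\Big\{\frac{\varepsilon_0}{\delta_0^{1+\alpha}},\ 8t^{\alpha-1}(L_f+\bar\rho L_g)\Big\},$$
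and define $H$ by (12), with $\underline f=\min_Cf$.

**Theorem 2:** Let Assumptions 1 and 2 hold. For $\eta>0$, set $e=(\eta^{1+\alpha}/M)^{1/\alpha}$, and let $\eta$ be so small that $\bar\rho\eta\le1$, $e\le\varepsilon_0$ and $3ne\le2\eta$. Then $x_k$ is an $\eta$-Kuhn-Tucker point for some $k$ satisfying
$$k\le\frac{16HM^{1/\alpha}}{t^2\,\eta^{1+1/\alpha}}+P_k,\qquad P_k\le\log_2\frac{4\bar\rho\,\delta_0(M/\eta)^{1/\alpha}}{\rho_0}.\tag{16}$$

**Proof:** Lemma 3 gives $\rho_k\le\bar\rho$ for all $k$. Let $L=L_f+\bar\rho L_g$. In Lemma 1 we have $\omega\le L(tR)^\alpha$, so a failure can occur only when $\varepsilon/\delta^{1+\alpha}<2Lt^{\alpha-1}$. A failure multiplies this ratio by at most 4, and no other iteration increases it. Hence
$$\varepsilon_k\le M\delta_k^{1+\alpha}\quad\text{for all }k.\tag{17}$$

By the proof of Theorem 1(i), there are infinitely many reductions. Let $k$ be the first one at which $\varepsilon_k\le e$. Then $\varepsilon_k>e/4$ and $R_k=\delta_k$. By (17),
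$$(\varepsilon_k/R_k)^{1+\alpha}\le M\varepsilon_k^\alpha\le\eta^{1+\alpha}.$$
It follows that $\rho_k\varepsilon_k\le R_k$. Since step 3(a) was not executed, $\|g(x_k)\|\le ne\le\eta$. Lemma 2 now shows that $x_k$ is an $\eta$-Kuhn-Tucker point.

Every earlier move had $\varepsilon>e/4$, so (12) gives $S_k\le8H/(t^2e)$. Also, by (17),
$$\delta_k\ge\big(e/(4M)\big)^{1/(1+\alpha)}\ge\tfrac14(\eta/M)^{1/\alpha}.$$
The bounds (16) follow from (9) and the definition of $P_k$. □

The exponent $1+1/\alpha$ is that of the unconstrained gradient method [18]. For $\alpha=1$, it matches the lower bound for unconstrained first order methods [4].

**Remark:** The regularity hypothesis of [19] is
$$\operatorname{dist}\big(\nabla\varphi(y),-\mathcal N(y)\big)\ge\sigma_0\|g(y)\|,$$
where $\varphi=\frac12\|g\|^2$ and $\mathcal N$ is the normal cone to $\mathbb R^n_+$. It implies (2) with no loss depending on the dimension.

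Indeed, suppose that it holds on the part of $\mathbb R^n_+$ within distance $\|g(x)\|$ of $x$, and that there $\|J\|\le\Lambda$ and $\nabla\varphi$ is $L_\varphi$-Lipschitz. Let $s=1/\max\{\Lambda,2\Lambda^2,L_\varphi\}$, and let $y$ be the projection of $x-s\nabla\varphi(x)$ onto $\mathbb R^n_+$. Then
$$\|y-x\|\le\|g(x)\|,\qquad\|g(y)\|\ge\tfrac12\|g(x)\|,\qquad\langle\nabla\varphi(x),y-x\rangle\le-\|y-x\|^2/s.$$
Since $(x-y)/s-\nabla\varphi(x)\in\mathcal N(y)$, we also have $\sigma_0\|g(y)\|\le2\|y-x\|/s$. Thus (2) holds with $\sigma=s\sigma_0^2/16$. □

## 4. Two Implementable Reduced Gradient Methods

We first show that the nondegeneracy assumption cannot be removed from [14] without changing the algorithm. The example uses the notation of that paper.

**Example:** Given the parameters $\omega_1$ and $\lambda_e$ of [14], choose $K^2>\omega_1$ and $c>1/(2\lambda_e)$. Let
$$f(x)=c\big(x^1-x^2+(x^2)^2\big),\qquad g(x)=K\,(x^1+x^2-x^3,\ \ 2x^1+x^2-x^4+1),$$
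and start at $z=(0,0,0,1)$.

Every $2\times2$ minor of $J$ exceeds $\omega_1$ in absolute value, and $(1,1,2,3)$ lies in the null space of $J$. Hence LI holds and the reduced gradient branch is taken. Restoration is finite because $g$ is affine. So all the hypotheses of [14] hold except nondegeneracy.

The set $T-z$ is the cone generated by $(1,0,1,2)$ and $(0,1,1,1)$. The derivative of $f$ along the second generator is $-c$, so $z\notin\Delta$.

The admissible bases $\{1,4\}$, $\{2,4\}$, $\{3,4\}$ give slopes $-4c^2$, $-c^2$, $-c^2$. The algorithm therefore selects the first, with direction $d=2c(-1,1,0,-1)$. For every permitted step $\lambda\ge\lambda_e\varepsilon$, the point $z+\lambda d$ violates a bound by more than $\varepsilon$, and restoration projects it onto $T$. Since $d$ has nonpositive inner products with both generators, the projection is $z$. Every step is rejected, and the algorithm remains at $z$. □

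We now construct the direction maps. A *basis* is a set $B\subset\{1,\dots,N\}$ of $m$ indices for which the submatrix $A_B$ is nonsingular. Its complement is denoted by $\bar B$. The artificial indices $\{n+1,\dots,N\}$ always form a basis. The multiplier, the reduced gradient and the reduced gradient direction are
$$\psi=-A_B^{-T}q_B,\qquad r=q+A^T\psi,\tag{18}$$
$$d_{\bar B}=-W_{\bar B}^2\,r_{\bar B},\qquad d_B=-A_B^{-1}A_{\bar B}\,d_{\bar B}.\tag{19}$$

When $B\subset\{1,\dots,n\}$, the artificial components of $d$ prescribe a change in $g$, which the basic variables produce to first order. This Newton correction is part of the step, and it takes the place of the restoration loop.

Next, we define the weighted tableau, whose rows are indexed by $B$, and the volume of the basis:
$$U=W_B^{-1}A_B^{-1}AW,\qquad V=|\det(A_BW_B)|.\tag{20}$$
By Cramer's rule, exchanging $i\in B$ for $j\notin B$ multiplies $V$ by $|U_{ij}|$.

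The following subalgorithm has two versions, E (exchange) and P (projection).

**Direction Subalgorithm**

*Parameters:* In version E, $t=1/(8\sqrt{mN})$ and $\chi=1$. In version P, $t\in(0,\frac14]$ is arbitrary and $\chi=0$.

*Data:* $x,\varepsilon,\rho,\delta,R$. In version E, $B$ is the basis left by the previous call, and initially $B=\{n+1,\dots,N\}$.

*Step 1 (E):* If $|U_{ij}|>2$ for some $i\in B$ and $j>n$, exchange $i$ for $j$ and repeat this step.

*Step 1 (P):* Choose any set $B$ of $m$ indices, for instance those of the largest components of $x$ if $m\le n$. If $A_B$ is singular, go to step 4.

*Step 2:* Compute $\psi$ and $r$ by (18). If $\|Wr\|\le\varepsilon/2$, return $\psi$.

*Step 3:* Compute $d$ by (19). If $\|Wr\|^2\ge2t\varepsilon\|W^{-1}d\|$, return $d/\|W^{-1}d\|$.

*Step 4 (E):* Choose $i\in B$ to maximize $|d^i|/w^i$, and then $j\notin B$ to maximize $|U_{ij}|$. Exchange $i$ for $j$ and go to step 1.

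*Step 4 (P):* Solve $AW^2A^T\psi=-AW^2q$ and set $r=q+A^T\psi$. If $\|Wr\|\le\varepsilon/2$, return $\psi$. Otherwise, return $-W^2r/\|Wr\|$. □

We call the resulting instances of the Algorithm Model *Method E* and *Method P*.

**Proposition 2:** Version P is a direction map. Version E is a direction map whenever it starts from a basis, and each of its exchanges more than doubles $V$.

**Proof:** Every multiplier returned satisfies (7). In step 3, $r_B=0$ and $Ad=0$, so that $\langle q,d\rangle=\langle r,d\rangle=-\|Wr\|^2$. The direction returned there satisfies (6).

In step 4 (P), the matrix $AW^2A^T$ is positive definite because $A$ contains $-I_m$. The direction returned satisfies $Ad=0$, $\|W^{-1}d\|=1$ and
$$\langle q,d\rangle=-\|Wr\|<-\varepsilon/2\le-2t\varepsilon.$$

Suppose that step 4 (E) is reached, and let $p=Wr$. Then $\|p\|>\varepsilon/2$, the vector $p$ has at most $n$ nonzero components, and $W_B^{-1}d_B=Up$. If the selected entry satisfied $|U_{ij}|\le2$, then the largest component of $Up$ would be at most $2\sqrt n\,\|p\|$ in absolute value. We would have
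$$\|W^{-1}d\|^2=\|p\|^2+\|Up\|^2\le(1+4mn)\|p\|^2\le4mN\|p\|^2=\frac{\|p\|^2}{16t^2}.$$
This gives $2t\varepsilon\|W^{-1}d\|\le\varepsilon\|p\|/2<\|p\|^2$, so step 3 would have returned. Hence $|U_{ij}|>2$.

Thus every exchange produces a basis and more than doubles $V$. As there are finitely many bases, the subalgorithm terminates. □

It remains to show that the basis of Method E stays nonsingular after a move, and to count the exchanges. Neither regularity nor boundedness is needed for this.

**Proposition 3:** Under Assumption 1, Method E is well defined. Let $X_k$ be the total number of exchanges in iterations $0,\dots,k$, and let $\Lambda_k=\max_{l\le k}\|J(x_l)\|$. Then
$$X_k\le\tfrac12S_k+2mP_k+m\log_2\max\Big\{1,\ \frac{\delta_0\Lambda_k\sqrt{\rho_0}}{\varepsilon_0}\Big\}.\tag{21}$$

**Proof:** Consider a move from $x$ to $y$, and let $W$ be the weight matrix at $x$. With $a=\varepsilon/\sqrt\rho$, we can write
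$$A_B(y)W_B=A_B(x)W_B\,(I_m+YZ),$$
where
$$Y=a\,W_B^{-1}A_B(x)^{-1},\qquad Z=a^{-1}\big(A_B(y)-A_B(x)\big)W_B .$$

The matrix $-Y$ consists of the artificial columns of $U$. Since step 1 (E) was passed, $\|Y\|_F\le2m$. The artificial columns of $A$ are constant, so the second test in (8) and $\rho\ge1$ give
$$\|Z\|_F\le\frac{\sqrt\rho\,R}\varepsilon\|J(y)-J(x)\|_F\le\frac t2.$$

By Weyl's inequality, the sum of the moduli of the eigenvalues of a matrix is at most the sum of its singular values. Hence the eigenvalues $\mu_i$ of $YZ$ satisfy
$$\sum_i|\mu_i|\le\|Y\|_F\|Z\|_F\le mt\le\tfrac18,$$
and therefore
$$|\det(I_m+YZ)|\ge\prod_i(1-|\mu_i|)\ge\tfrac78.$$
In particular, $B$ is a basis at $y$. By Proposition 2 and induction, the method is well defined.

After the move, each weight is at least $1-t$ times its former value, and $(1-t)^m\ge7/8$. So a move multiplies $V$ by at least $(7/8)^2>2^{-1/2}$. A failure, penalty increase or reduction divides each weight by at most 4, and hence $V$ by at most $4^m$. An expansion does not decrease $V$.

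Initially $V=a_0^m$, where $a_0=\varepsilon_0/\sqrt{\rho_0}$. Applying Hadamard's inequality after the exchanges of iteration $k$, we obtain
$$a_0^m\,2^{X_k-S_k/2-2mP_k}\le V\le\max\{a_0,\delta_0\Lambda_k\}^m,$$
which gives (21). □

Each iteration of either method evaluates $f$, $g$ and their derivatives at no more than one new point. In counting the remaining work, we treat square roots and logarithms as single operations, and we suppose that the choice in step 1 (P) costs $O(mN)$ operations.

An iteration of Method P factors at most two $m\times m$ matrices and forms $AW^2A^T$ at most once. It therefore costs $O(m^2N)$ operations. In Method E, $A_B^{-1}$ is recomputed after each move, and each exchange costs $O(mN)$ operations, as in the revised simplex method.

Theorems 1 and 2 and Propositions 2 and 3 now give the main result.

**Theorem 3:** Let $f$ and $g$ be continuously differentiable, and suppose that Method E or Method P constructs a bounded sequence $\{x_k\}$.

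(i) The conclusions of Theorem 1 hold. In particular, if all accumulation points are regular, then they are all Kuhn-Tucker points. Method E uses only the reduced gradient directions (19), and its exchanges satisfy (21).

(ii) Suppose also that Assumption 2 holds with $\alpha=1$, and that $\eta$ satisfies the conditions of Theorem 2.

- Method E reaches an $\eta$-Kuhn-Tucker point within $1024\,mNHM\eta^{-2}+O(\log(1/\eta))$ iterations. It makes at most half as many exchanges, plus $O(m\log(1/\eta))$.
- Method P, with $t=\frac14$, reaches such a point within $256\,HM\eta^{-2}+O(\log(1/\eta))$ iterations. Each requires at most one evaluation and $O(m^2N)$ arithmetic operations.

The constants $H$ and $M$ have no explicit dependence on $m$ or $n$. □

Combining this with Proposition 1(iii), we obtain the extension of the theorem in [14].

**Corollary:** Let $f$ and $g$ be continuously differentiable. Suppose either that the LI condition holds, or that $g$ is affine and $T\neq\emptyset$. Then every accumulation point of a bounded sequence constructed by Method E or Method P is a Kuhn-Tucker point of (1), whether or not the problem is degenerate. □
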